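# How Much Do Exact Gradient Norms Help? A Logarithmic Trade-off for Decentralized Relaxed Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized methods of Jiang, Balu and Sarkar for $(L_0,L_1)$-smooth losses set their step sizes from exact gradient norms, even when the gradients are noisy. Standard lower bounds do not cover this information. We study how much it helps to find an $\epsilon$-stationary point of a nonconvex objective in high dimension. Let $\kappa=(L_0+L_1\delta)F_0/\epsilon^2$, where $\delta$ is the gradient dissimilarity and $F_0$ is the initial gap. We give $N$ agents free communication and exact gradient norms at $Q$ adaptively chosen points, but no function values. For $\kappa\le Q\le e^{c\kappa}$ and dimension $d\ge C\kappa\ln^2Q$, every randomized algorithm needs
$$\Omega\Big(\frac{\kappa}{\ln Q}\Big(1+\frac{\sigma^2}{N\epsilon^2\ln Q}\Big)\Big)$$
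gradient rounds, even if the noise is almost surely bounded by $\sigma$. For exact gradients we give a matching algorithm. The complexity is then $\Theta(\kappa/\ln Q)$, provided also that $d\le cQ^{1/20}$ and $L_1\epsilon\le L_0+L_1\delta$.

## 1 Introduction

We consider $N$ agents that jointly minimize
$$F(x)=\frac1N\sum_{i=1}^Nf^i(x),\qquad x\in\mathbb R^d,$$
where each $f^i$ is $(L_0,L_1)$-smooth [1]. Under this condition the safe step size depends on the gradient norm. Jiang, Balu and Sarkar [2] therefore supply their methods with exact norms at the network average $\bar x_k$. Their nonconvex stochastic method sees only noisy gradients, yet it reads $\|\nabla F(\bar x_k)\|$ and $\max_i\|\nabla f^i(\bar x_k)\|$ without error.

This places their method outside the model of the usual $\epsilon^{-4}$ lower bound. The difference could be large. Exact function values make gradients unnecessary, through finite differences. Exact gradient norms are also informative: they determine a smooth convex function that is bounded below, up to a constant [3]. We ask how far the nonconvex bounds of [2] can be improved by making the best use of such norms.

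**Table 1.** Gradient rounds for nonconvex problems, with $\kappa'=\kappa+L_1F_0/\epsilon$. The theorems state the ranges of $Q$ and $d$.

| Ref. | Exact norms | Noise | Rounds |
|---|---|---|---|
| [4, 5, 6] ($N=1$, $\delta=0$) | none | bounded variance | $\Theta(\kappa'(1+\sigma^2/\epsilon^2))$ |
| **Theorem 1** | $Q$ points | none | $O(1+\kappa'/\ln Q)$ |
| **Theorem 2** | $Q$ points | none | $\Omega(\kappa/\ln Q)$ |
| **Theorem 3** | $Q$ points | a.s. bounded | $\Omega\big(\frac{\kappa}{\ln Q}+\frac{\kappa\sigma^2}{N\epsilon^2\ln^2Q}\big)$ |

**Contributions.** 1) In the deterministic setting, we show that $Q$ norm queries reduce the number of gradient rounds by a factor of order exactly $\ln Q$, in the range given in Corollary 1. That range extends to exponentially many queries. 2) In the high-dimensional stochastic setting, we show that they reduce the $\epsilon^{-4}$ term by a factor of at most $O(\ln^2Q)$. 3) As a by-product, the two nonconvex theorems of [2] cannot hold with their stated dependence on the parameters.

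**Significance.** Our hard instances have dimension polynomial in $\kappa$, so the number of exact, fully adaptive queries can vastly exceed the dimension. Making the gradient norm depend weakly on a hidden direction is then not enough, because finite differences can detect a weak dependence. We build functions whose gradients differ but whose gradient norms are exactly equal, except on sets that are exponentially hard to hit.

## 2 Related Work

**Decentralized $(L_0,L_1)$-smooth optimization.** Luo et al. [7] observed that the stochastic method of [2] needs exact gradient information at the average. They gave a method that avoids it, and their bounds contain the constant $L_0+L_1\delta$ under a uniform dissimilarity bound. Liang and Luo [6] settled the single-agent complexity without norm queries. They also showed that, without a heterogeneity bound, sums of $(L_0,L_1)$-smooth functions admit no dimension-free guarantee. We borrow their device of adding linear terms that cancel in the average.

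**Lower bounds for stationary points.** We use the gated chains of Carmon et al. [4] and Arjevani et al. [5]. Bounds for parallel queries [8] limit the depth of adaptivity, whereas all of our norm queries may be sequential. Hiding a sign vector in weakly biased coins is a standard technique, recently used in gated chains by Peng et al. [9]. Exponential loss of directional information also underlies lower bounds in hyperbolic space [10].

**Determination by the gradient norm.** Boulmezaoud, Cieutat and Daniilidis [3] used the fact that gradient flows solve $\ddot x=\nabla\frac12\|\nabla F(x)\|^2$. They also derived the error equation that our upper bound discretizes. Daniilidis and Salas [11] showed that slopes and critical values determine continuous coercive functions. These are uniqueness theorems and give no query bounds.

## 3 Preliminaries and Problem Formulation

We use the smoothness, noise and dissimilarity conditions of [2].

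**Assumption 1.** Each $f^i$ is continuously differentiable, and for $\|y-x\|\le1/L_1$,
$$\|\nabla f^i(y)-\nabla f^i(x)\|\le(L_0+L_1\|\nabla f^i(x)\|)\|y-x\|.$$
Here $L_0>0$ and $L_1\ge0$.

**Assumption 2.** For all $x$, $\frac1N\sum_i\|\nabla f^i(x)-\nabla F(x)\|^2\le\delta^2$. Also $F(0)-\inf F\le F_0$.

**Assumption 3.** A gradient call by agent $i$ at $x$ uses fresh randomness. It returns a vector with mean $\nabla f^i(x)$ that lies within distance $\sigma$ of this mean almost surely.

We take $\delta=0$ if $N=1$, and write
$$L=L_0+L_1\delta,\qquad \kappa=\frac{LF_0}{\epsilon^2},\qquad\kappa'=\kappa+\frac{L_1F_0}{\epsilon}.$$
Since $\frac1N\sum_i\|\nabla f^i\|\le\|\nabla F\|+\delta$, the function $F$ is $(L,L_1)$-smooth. The letters $c$ and $C$ denote small and large positive universal constants.

**Algorithms.** An algorithm may be randomized, and it interleaves two operations adaptively.

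- A *norm query* at $x$ returns $\|\nabla F(x)\|,\|\nabla f^1(x)\|,\dots,\|\nabla f^N(x)\|$ exactly.
- A *round* specifies one point for each agent and returns one gradient call from each agent.

A *$(K,Q)$-algorithm* uses at most $K$ rounds and at most $Q$ distinct points in total, including its output. All answers are shared at no cost, so our lower bounds hold on every network. Running either algorithm of [2] for $K$ iterations gives a $(K,(N+1)(K+1))$-algorithm.

## 4 Deterministic Setting

We first show that norms do help. All proofs are in the appendix.

Along the gradient flow, $\nabla F$ changes at rate $-\nabla\frac12\|\nabla F\|^2$. Algorithm 1 estimates this vector from norm queries, using the spherical estimator of [12]. It calls the gradient oracle only to reset the accumulated error. We state it after replacing $F$ by $(\nu/\epsilon)F(\cdot/\nu)$, where $\nu=L/\epsilon+L_1$. The target accuracy is then $1$ and the gap is at most $\kappa'$.

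> **Algorithm 1: Gradient propagation from norms**
>
> Set $x_0=0$, $h=Q^{-1/10}$, $\alpha=h^2$, $n_0=\lceil h^{-6}\rceil$ and $t_0=\lceil\ln(1/h)/(10\alpha)\rceil$.
>
> For $t=0,\dots,\lfloor2\kappa'/\alpha\rfloor$:
>
> 1. Query $\gamma_t=\|\nabla F(x_t)\|$. If $\gamma_t\le1$, return $x_t$.
> 2. If $t_0$ divides $t$, use one round to reset $p_t=\nabla F(x_t)$.
> 3. Draw independent uniform unit vectors $U_l$ and set $Y_t=\frac{d}{2hn_0}\sum_{l=1}^{n_0}\big(\|\nabla F(x_t+hU_l)\|^2-\gamma_t^2\big)U_l$.
> 4. Set $x_{t+1}=x_t-\alpha p_t/\gamma_t$ and $p_{t+1}=p_t-\alpha Y_t/\gamma_t$.

**Theorem 1** (Upper bound, deterministic). *Let Assumptions 1–3 hold with $\sigma=0$, and let $Q\ge(C(d^2+\kappa'))^{10}$. Algorithm 1 uses at most $Q$ points and at most $1+200\kappa'/\ln Q$ rounds. With probability at least $3/4$ it finds a point with $\|\nabla F\|\le\epsilon$.*

So the $\Omega(\kappa)$ bound for gradient-only methods fails in this model. We now construct instances on which no larger saving is possible.

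**Functions with a common gradient norm.** Let $m=2^\ell$ exceed a large universal constant $m_0$, and put
$$n=m^2,\qquad M=\lceil e^{m/4}\rceil,\qquad\zeta=\tfrac1{100},\qquad\mathcal U=\{\pm n^{-1/2}\}^n.$$
Fix a smooth nonincreasing function $\beta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $u\in\mathcal U\cup\{0\}$ and $y\in\mathbb R^n$, define
$$\operatorname{sat}(t)=\int_0^t\beta(|s|-1)\,ds,\qquad\lambda(y)=\sqrt{1+\|y\|^2/m},\qquad\theta(y)=\zeta\lambda(y)\operatorname{sat}\Big(\frac{\langle u,y\rangle}{\lambda(y)}\Big).$$
With $z=\zeta u$, we have $\theta(y)=\langle z,y\rangle$ whenever $|\langle u,y\rangle|\le\lambda(y)$. For $v\in\mathbb R^n$ and $r=\|v\|$, set
$$S_u(\tau)=\frac\tau2+\frac{r^2}{2\tau}+\frac{(\|y\|^2+\|z\|^2)\cosh\tau-2\theta(y)}{2\sinh\tau},\qquad G_u(v,y)=\inf_{\tau>0}S_u(\tau).$$

Without the saturation, $S_u$ is the classical action of an inverted harmonic oscillator. Then $G_u$ is the optical distance to the *pole* $(0,z)$ in a medium of index $\sqrt{1+\|y\|^2}$. The saturation keeps $G_u$ smooth on the large domain that we need.

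Let $D$ be the Euclidean distance from $(v,y)$ to the pole. Let $\Omega_0=\{D>0\}$, and for $u\ne0$ let $\Omega_u=\{D>0,\ r<2m,\ \|y\|<e^m\}$. Write $\hat v=v/\|v\|$, with $\hat0=0$.

**Lemma 1.** *The function $G_u$ is smooth on $\Omega_u$, and the following hold there.*

*(a) If $|\langle u,y\rangle|\le\lambda(y)$, then $\|\nabla G_u\|^2=1+\|y\|^2$. In all cases $\|\nabla G_u\|\ge1/2$.*

*(b) $G_u\ge\min\{1/8,D/4\}$. If $D\le1/4$, then $G_u\le2D$.*

*(c) If $D\ge\zeta/64$, then $\|\nabla^2G_u\|\le C$ and*
$$\nabla G_u=(0,y)+(a_1\hat v,\ a_2\hat y+a_3u),\tag{1}$$
*where $a_1\ge0$ and $|a_1|,|a_2|,|a_3|\le B$ for a universal constant $B$.*

*(d) Let $u\neq0$ and $w=G_u-G_0-\zeta^2/2$. If $\|(v,y)\|\ge1$, then $|w|,\|\nabla w\|,\|\nabla^2w\|\le C$. If $m\le r\le m+1$ and $\|y\|\le2M+1$, then $|w|\le C/M^2$ and $\|\nabla w\|\le C/M$.*

Part (d) lets us pass from $G_u$ to $G_0$ across any one of $M$ nested shells. By part (a), the gradient norm obeys the same formula on both sides of the shell, so norm queries cannot locate it by bisection.

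**Blocks.** A block has a radius $R\ge1$, a variable $g\in\mathbb R^n$ and a center $o\in8R\,\mathcal U$. Put $v=g-o$ and $r=\|v\|$. Define a confining term and a pulling term by
$$W(g)=\int_0^{\|g\|-12R}(1-\beta(s))\,ds,\qquad P(g)=-\int_r^\infty\big(1-\beta(2s/R-3)\big)\beta(s/R-21)\,ds.$$
Then $-22R\le P\le0$. The function $P$ is constant for $r\le3R/2$ and has radial slope $1$ on $[2R,21R]$.

Each block also has a potential $V$ and a gate $b\in[0,1]$. A *plain block* has $V=W$ and $b=\beta(r/R-2)$.

A *guide block* has $R=m$, a second variable $y\in\mathbb R^n$, and parameters $u\in\mathcal U$ and $k\in\{1,\dots,M\}$. Define a box, a shell and a cutoff by
$$I_k=\{r\le m+\tfrac{k-1}M,\ \|y\|\le M+k\},\qquad\Sigma_k=I_{k+1}\setminus\operatorname{int}I_k,$$
$$\chi_k=\beta(M(r-m)-k+1)\,\beta(\|y\|-M-k).$$
With $\eta=\zeta/32$, let
$$\varphi(r)=\int_0^r\beta(s/m-2)\,ds,\qquad\psi(t)=2\eta+\int_{2\eta}^t(1-\beta(s/\eta-1))\,ds.$$
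Since $G_0$ depends on $v$ only through $r$, we may set $V^0=G_0(\varphi(r),y)+W(g)$. This equals $G_0$ for $r\le2m$ and does not depend on $o$ for $r\ge3m$. The potential and gate are
$$V=\begin{cases}\psi(G_u)-\zeta^2/2&\text{on }I_k,\\ G_0+\chi_kw&\text{on }\Sigma_k,\\ V^0&\text{outside }I_{k+1},\end{cases}\qquad b=\begin{cases}\beta(G_u/\eta-2)&\text{on }I_k,\\0&\text{elsewhere.}\end{cases}$$

**Lemma 2.** *In either kind of block, $V$, $P$ and $b$ are smooth with Hessians bounded by $C$. If $b<1$ and $t\ge0$, then $\|\nabla V+\nabla P-t\nabla b\|\ge1/2$.*

**The chain.** A *stage* consists of $\ell$ plain blocks of radii $1,2,\dots,m/2$, followed by one guide block. The doubling radii keep the Hessian bounded independently of $m$. Concatenate $T$ stages, write $x_i$ for the variables of block $i$, and set
$$\Phi(x)=\sum_i\big[V_i(x_i)+b_{i-1}(x_{i-1})P_i(x_i)\big],\qquad b_0\equiv1.$$

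Fix the centers of stage 1. The *secret* $s_j$ consists of the parameters $u_j,k_j$ of guide $j$ and the centers of stage $j+1$, if that stage exists. All of these are independent and uniform.

Let $Z_j$ be the set where guide $j$ has $r\le m+1$. Let $H_j$ be the closed set where at least one of the following holds:

- the variables of guide $j$ lie in $\Sigma_{k_j}$;
- guide $j$ has $|\langle u_j,y\rangle|\ge\lambda(y)$ or $\|y-\zeta u_j\|\le\zeta/2$;
- some block of stage $j+1$ has $r\le3R$.

Write $H_{\ge j}=\bigcup_{i\ge j}H_i$ and $s_{<j}=(s_1,\dots,s_{j-1})$.

**Lemma 3.** *The chain has the following properties.*

*(a) $\Phi$ is smooth and coercive, and $\Phi(0)-\inf\Phi\le48mT$. Also $\|\nabla^2\Phi\|\le C_1$ for a universal constant $C_1\ge1$.*

*(b) $\|\nabla\Phi\|\ge1/2$ outside $H_T$.*

*(c) For every fixed $x$, $\Pr(x\in H_j\mid s_{<j})\le e^{-m/5}$.*

*(d) On $Z_j\setminus H_j$, the guide-$j$ component of $\nabla\Phi$ has the form (1) with $u=u_j$, and its squared norm is $1+\|y\|^2$.*

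*(e) There is a vector field determined by $s_{<j}$ that equals $\nabla\Phi$ outside $H_{\ge j}$, except in the guide-$j$ component on $Z_j$.*

By (d) and (e), the gradient norm outside $H_{\ge j}$ is given by a function that depends only on $s_{<j}$. This forces a new gradient round for each stage.

**Theorem 2** (Lower bound, deterministic). *Let $\max\{2,\kappa\}\le Q\le e^{c\kappa}$, $d\ge C\kappa\ln^2Q$ and $K\le c\kappa/\ln Q$. For every $(K,Q)$-algorithm there is a $C^\infty$ instance satisfying Assumptions 1–3 with $\sigma=0$ on which, with probability at least $3/4$, every point used by the algorithm has $\|\nabla F\|\ge2\epsilon$.*

Theorems 1 and 2 together give the trade-off.

**Corollary 1.** *Let $\sigma=0$, $L_1\epsilon\le L$, $2\le Q\le e^{c\kappa}$ and $C\kappa\ln^2Q\le d\le cQ^{1/20}$. The least $K$ for which some $(K,Q)$-algorithm finds an $\epsilon$-stationary point of every instance with probability at least $3/4$ is $\Theta(\kappa/\ln Q)$.*

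For large $\kappa$, such dimensions exist whenever $\kappa^{21}\le Q\le e^{c\kappa}$.

## 5 Stochastic Setting

With noisy gradients, an exact norm appears more valuable, since it requires no averaging. On the chain above, however, the direction $u_j$ must still be learned from noisy samples.

**Theorem 3** (Lower bound, stochastic). *Let $\sigma\ge0$, $\max\{2,\kappa\}\le Q\le e^{c\kappa}$, $d\ge C\kappa\ln^2Q$ and*
$$K\le\frac{c\,\kappa}{\ln Q}\Big(1+\frac{\sigma^2}{N\epsilon^2\ln Q}\Big).$$
*For every $(K,Q)$-algorithm there is a $C^\infty$ instance satisfying Assumptions 1–3 on which, with probability at least $3/4$, every point used by the algorithm has $\|\nabla F\|\ge2\epsilon$.*

For comparison, averaging the agents' gradients at a common point gives variance at most $\sigma^2/N$. Mini-batch normalized SGD then reaches $\mathbb E\|\nabla F\|\le\epsilon$ in $O(\kappa'(1+\sigma^2/(N\epsilon^2)))$ rounds without norm queries [6, Theorem 5.1]. So for $L_1\epsilon\le L$, Theorem 3 is within a factor $O(\ln^2Q)$ of this rate. In particular, for $\sigma>0$, even $\exp(\epsilon^{-o(1)})$ norm queries do not lower the exponent in the dimension-free rate $\epsilon^{-4}$.

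The lower bounds also show that the product $L_1\delta F_0$ must appear in any valid guarantee.

**Corollary 2.** *Theorems 2 and 4 of [2] do not hold as stated, even for two fully connected agents.*

**Limitations.** A factor $\ln^2Q$ remains open in the noise term. Our lower bounds omit the term $L_1F_0/\epsilon$ and do not measure the cost of the topology. As in [5], a noisy gradient need not be the gradient of a sample loss. Algorithm 1 uses far too many norm queries to be practical; its role is to show that Theorem 2 is sharp.

## 6 Conclusion

In high dimension, exact gradient norms improve nonconvex complexity only by factors polylogarithmic in the number of queries, within the ranges stated above. With exact gradients the factor is $\Theta(\ln Q)$ in the range of Corollary 1. It remains open whether norm queries can reduce the noise term by any unbounded factor in that range.

## A Technical Appendix

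### A.1 Proof of Theorem 1

After rescaling, $(L,L_1)$-smoothness gives
$$\|\nabla F(y)-\nabla F(x)\|\le\max\{1,\|\nabla F(x)\|\}\,\|y-x\|\qquad\text{for }\|y-x\|\le1.$$
The hypothesis on $Q$ says that $1/h\ge C(d^2+\kappa')$.

Let $F_h(x)$ be the average of $F$ over the ball of radius $h$ about $x$. By the divergence theorem,
$$\nabla^2F_h(x)=\tfrac dh\,\mathbb E[U\nabla F(x+hU)^\top].$$
Fix an iterate $x=x_t$ with $\gamma=\gamma_t>1$, and put $A=\nabla^2F_h(x)$. The gradient of $F$ is $2\gamma$-Lipschitz within distance $1/2$ of $x$. Hence $\|A\|\le2\gamma$, and $\nabla^2F_h$ is $(2d\gamma/h)$-Lipschitz within distance $1/4$ of $x$. Also $\|\nabla F_h(x)-\nabla F(x)\|\le h\gamma$.

**The estimator.** Put $\Delta=\nabla F(x+hU)-\nabla F(x)$, so that $\|\Delta\|\le h\gamma$. The vector $Y_t$ is an average of $n_0$ independent copies of
$$\tfrac dh\big(\langle\nabla F(x),\Delta\rangle+\tfrac12\|\Delta\|^2\big)U.$$
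Each copy has norm at most $2d\gamma^2$, and its mean is within $dh\gamma^2/2$ of $A\nabla F(x)$. By Chebyshev's inequality, $\|Y_t-\mathbb EY_t\|\le dh\gamma^2$ except with conditional probability $4h^4$. In that case
$$\|Y_t-A\nabla F_h(x)\|\le4dh\gamma^2.\tag{2}$$
There are at most $1+2\kappa'h^{-2}$ iterations, so (2) holds in all of them with probability at least $3/4$. Assume that it does.

**Error growth.** Let $e_t=\|\nabla F_h(x_t)-p_t\|/\gamma_t$, measured after step 2. Suppose $e_t\le1/8$. Then $\|p_t-\nabla F(x)\|\le\gamma/4$, so $\|x_{t+1}-x\|\le2\alpha$ and $\gamma_{t+1}\ge(1-2\alpha)\gamma$. Taylor's formula gives
$$\|\nabla F_h(x_{t+1})-\nabla F_h(x)+\alpha Ap_t/\gamma\|\le\tfrac{d\gamma}h(2\alpha)^2=4\alpha dh\gamma.$$
If there is no reset at time $t+1$, this and (2) give
$$e_{t+1}\le\frac{(1+2\alpha)e_t+8\alpha dh}{1-2\alpha}\le(1+5\alpha)e_t+10\alpha dh.$$
So $e_t+2dh$ grows by a factor of at most $1+5\alpha$ per step. At a reset, $e_t\le h$. By induction,
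$$e_t\le3dh\,e^{5\alpha(t_0-1)}\le3d\sqrt h\le1/8$$
at every step.

**Descent.** Each step therefore satisfies
$$F(x_{t+1})\le F(x_t)-\tfrac34\alpha\gamma+2\alpha^2\gamma\le F(x_t)-\alpha/2.$$
The gap is at most $\kappa'$, so the algorithm returns within its loop.

On every run it uses at most $(1+2\kappa'h^{-2})(n_0+1)\le h^{-10}=Q$ points. The number of rounds is at most $1+2\kappa'/(\alpha t_0)\le1+200\kappa'/\ln Q$. ∎

### A.2 Proof of Lemma 1

With $t=\langle u,y\rangle/\lambda$ and $\omega=\operatorname{sat}(t)-t\operatorname{sat}'(t)\in[-2,2]$, we have
$$\nabla\theta=\zeta\big(\operatorname{sat}'(t)u+\omega\nabla\lambda\big),\qquad\nabla^2\theta=\zeta\Big(\frac{\operatorname{sat}''(t)}{\lambda}(u-t\nabla\lambda)(u-t\nabla\lambda)^\top+\omega\nabla^2\lambda\Big).$$
Here $\nabla\lambda=y/(m\lambda)$, and $\operatorname{sat}''$ vanishes for $|t|\ge2$. Therefore
$$|\theta|\le\min\{\|z\|\|y\|,\,2\zeta\lambda\},\qquad\|\nabla\theta\|\le3\zeta,\qquad\|\nabla^2\theta\|\le C.$$

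**The minimizer in $\tau$.** We have $S_u(\tau)\ge\tau/2$. Also $\|y\|^2+\|z\|^2-2\theta\ge0$. Equality forces $\|y\|=\|z\|$, hence $\theta=\langle z,y\rangle$ and $y=z$. So away from the pole, $S_u\to\infty$ at both ends of $(0,\infty)$, and a minimizer exists.

Put
$$\mathcal E=\frac{\|y\|^2+\|z\|^2-2\theta\cosh\tau}{\sinh^2\tau}\ \ge\ \frac{(\|y\|-\|z\|\cosh\tau)^2}{\sinh^2\tau}-\|z\|^2.$$
Then $2S_u'=1-r^2/\tau^2-\mathcal E$. At any critical point,
$$r^2/\tau^2+\mathcal E=1,\qquad r\le1.01\tau,\qquad\|y\|\le\zeta\cosh\tau+1.01\sinh\tau,\tag{3}$$
and
$$S_u''=\frac1\tau+\mathcal E\Big(\coth\tau-\frac1\tau\Big)+\frac\theta{\sinh\tau}.\tag{4}$$

We claim that $S_u''\ge1/(2\tau)$ at every critical point. Recall that $0<\coth\tau-1/\tau<1$. For $u=0$ the claim follows from $\theta=0$ and $\mathcal E\ge0$.

Let $u\ne0$. Then $\tau\le4m$: otherwise $r^2/\tau^2\le1/4$ and $\mathcal E<1/2$ on $\Omega_u$, which contradicts (3).

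*Case 1: $\tau\le2$.* Here $\|y\|\le4$ and $\mathcal E\ge-\zeta^2$. The last two terms of (4) sum to at least $-(2\zeta^2+4\zeta)/\tau$.

*Case 2: $2\le\tau\le4m$.* Put $\xi=\|y\|/\sinh\tau$. We have $\coth\tau-1/\tau\ge1/2$ and $\mathcal E\ge\xi^2-3|\theta|/\sinh\tau$. Since $|\theta|\le2\zeta(1+\|y\|/\sqrt m)$, the last two terms of (4) sum to at least
$$\frac{\xi^2}2-\frac{4|\theta|}{\sinh\tau}\ge\frac{\xi^2}2-\frac{8\zeta\xi}{\sqrt m}-\frac{8\zeta}\tau\ge-\frac{32\zeta^2}m-\frac{8\zeta}\tau\ge-\frac{128\zeta^2+8\zeta}\tau.$$

This proves the claim. Every critical point is thus a strict local minimum, so there is exactly one. By the implicit function theorem $G_u$ is smooth, and at the minimizer $\tau$,
$$\nabla G_u=\Big(\frac v\tau,\ \frac{y\cosh\tau-\nabla\theta}{\sinh\tau}\Big)=(0,y)+\Big(\frac v\tau,\ \frac{e^{-\tau}y-\nabla\theta}{\sinh\tau}\Big).\tag{5}$$

**(a)** If $|\langle u,y\rangle|\le\lambda$, then $\theta=\langle z,y\rangle$ and $\nabla\theta=z$. Hence
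$$\|\nabla G_u\|^2=r^2/\tau^2+\|y\|^2+\mathcal E=1+\|y\|^2.$$
Otherwise $\|y\|\ge1$, and $\|\nabla_yG_u\|\ge(\cosh\tau-3\zeta)/\sinh\tau\ge1/2$.

**(b)** If $\tau\le1/4$, then $\|y\|\le1$ by (3), so $\theta=\langle z,y\rangle$. The first equation of (3) becomes
$$\frac{r^2}{\tau^2}+\frac{\|y-z\cosh\tau\|^2}{\sinh^2\tau}=1+\|z\|^2.$$
It follows that $D\le1.01\sinh\tau+\zeta(\cosh\tau-1)\le2\tau$. So in all cases
$$\tau\ge\min\{1/4,D/2\}.\tag{6}$$
The lower bound follows from $G_u\ge\tau/2$. For $D\le1/4$,
$$G_u\le S_u(D)=\frac D2+\frac{r^2}{2D}+\frac{\|y-z\|^2}2\coth D+\langle z,y\rangle\tanh\frac D2\le2D.$$

**(c)** By (6), $\tau\ge c$. By (3), $r/\tau$ and $\|y\|/\sinh\tau$ are bounded. So (5) and the formula for $\nabla\theta$ give (1).

With $\nabla$ denoting derivatives in $(v,y)$,
$$\nabla^2G_u=\nabla^2S_u-\frac{\nabla S_u'\,(\nabla S_u')^\top}{S_u''}.$$
The first term is block diagonal, with bounded blocks $I/\tau$ and $(\cosh\tau\,I-\nabla^2\theta)/\sinh\tau$. The vector
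$$\nabla S_u'=-\Big(\frac v{\tau^2},\ \frac{y-\cosh\tau\,\nabla\theta}{\sinh^2\tau}\Big)$$
has norm at most $C/\tau$. Since $S_u''\ge1/(2\tau)$, the second term is bounded too.

**(d)** We have $S_u-S_0-\zeta^2/2=(\zeta^2e^{-\tau}/2-\theta)/\sinh\tau$. Hence $|w|$ is at most the larger value of $(1+\|y\|)/\sinh\tau$ at the minimizers of $S_0$ and $S_u$. For $\|(v,y)\|\ge1$ this is bounded, by (3) and (6). The derivative bounds follow from (c).

If $r\ge m-1$ and $\|y\|\le2M+2$, both minimizers are at least $(m-1)/1.01$. Then $|w|\le CMe^{-0.99m}\le C/M^2$. At a point with $m\le r\le m+1$ and $\|y\|\le2M+1$, Taylor's formula over a step of length $1/M$ now gives $\|\nabla w\|\le C/M$. ∎

### A.3 Proof of Lemma 2

**Smoothness.** The claims for $W$, $P$ and plain gates are immediate. Consider a guide block.

By Lemma 1(b), $V$ and $b$ are constant on $\{D\le\zeta/64\}$. At points of $I_k$ with $D\ge\zeta/2$ we have $G_u\ge4\eta$, so $\psi(G_u)=G_u$ and $b=0$. Since $\chi_k=1$ on $I_k$ and $\chi_k=0$ outside $I_{k+1}$, the pieces join smoothly.

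Off the shell, the Hessian bounds follow from Lemma 1(c). On the shell there are two cases.

- If $r\ge m$, then $\|\nabla\chi_k\|\le CM$ and $\|\nabla^2\chi_k\|\le CM^2$. Lemma 1(d) gives $\|\nabla(\chi_kw)\|\le C/M$ and $\|\nabla^2(\chi_kw)\|\le C$.
- If $r<m$, then $\|y\|\ge M$. The first two derivatives of $\chi_k$ are bounded by $C$, and so are those of $\chi_kw$.

**Gradient bound.** Suppose first that $r\ge2R$. This covers every point of a plain block with $b<1$. The $g$-component of the vector is $a\hat v+\nabla W$, where $a\ge0$, and $a\ge1$ if $r\le21R$. We have $\langle\nabla W,v\rangle\ge0$, because $\nabla W$ is a nonnegative multiple of $g$ that vanishes for $\|g\|\le12R$. If $r\ge21R$, then $\|g\|\ge13R$ and $\|\nabla W\|=1$. So the norm is at least $1$.

It remains to treat a guide block with $r<2m$. Note that $\nabla P=0$ on $I_{k+1}$.

- Outside $I_{k+1}$, the vector is $\nabla G_0+\nabla P$. The two terms have nonnegative inner product, so the norm is at least $1$.
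- On $I_k$, the condition $b<1$ gives $G_u>2\eta$. The vector is $\nabla G_u$ times a factor of at least $1$, and Lemma 1(a) applies.
- On $\Sigma_k$, the vector is $\nabla G_0+\nabla(\chi_kw)$. Its norm is at least $1-C/M$ if $r\ge m$, and at least $M-C$ otherwise. ∎

### A.4 Proof of Lemma 3

**(a)** The gradients of $b_{i-1}$ and $P_i$ are bounded by $C$, and $|P_i|\le22R_i$. If block $i-1$ is plain, then $\|\nabla^2b_{i-1}\|\le C/R_i^2$. If it is a guide, then $R_i=1$. So each product $b_{i-1}P_i$ has bounded Hessian. Each block occurs in at most three terms, which bounds $\nabla^2\Phi$.

At the origin, plain potentials vanish and each guide potential equals $\varphi(8m)\le3m$. Thus $\Phi(0)\le3mT$. The radii in a stage sum to less than $2m$, so $\Phi\ge-(44m+1)T$. Coercivity follows from the terms $W$ and from $G_0\ge\|y\|^2/2$.

**(b)** Outside $H_T$ the last gate is zero. Let $i$ be the first block with $b_i<1$. Then
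$$\nabla_{x_i}\Phi=\nabla V_i+\nabla P_i+P_{i+1}\nabla b_i,$$
where $P_{i+1}\le0$ and the last term is absent for the last block. Apply Lemma 2.

**(c)** A point lies in at most two shells, so the shell condition has probability at most $2/M$. Each of the at most $\ell+3$ other conditions implies $|\langle u,a\rangle|\ge\|a\|/\sqrt m$ for a fixed vector $a\neq0$ and a uniform $u\in\mathcal U$. For the ball conditions this holds because the angle to the center is at most $\pi/6$. By Hoeffding's inequality, each has probability at most $2e^{-n/(2m)}=2e^{-m/2}$. The sum is at most $e^{-m/5}$ for $m\ge m_0$.

**(d)** Near a point of $Z_j\setminus H_j$, guide $j$ has constant $P$ and zero gate. Up to a constant, its potential there is $G_0$ or $G_{u_j}$. The point is at distance at least $\zeta/2$ from the corresponding pole. Apply Lemma 1(a) and (c), taking $a_3=0$ in the case of $G_0$.

**(e)** Near a point outside $H_{\ge j}$, the gates of guide $j$ and of all later blocks vanish. Each later potential equals $W$ or $G_0(\varphi(3m),y)+W$, which involves no secret. Every remaining term is determined by $s_{<j}$, except the potential of guide $j$. That potential affects only its own component of the gradient. Outside $Z_j$ it equals $V^0$, which is determined by $s_{<j}$. ∎

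### A.5 Proof of Theorems 2 and 3

Theorem 2 is the case $\sigma=0$ of Theorem 3.

**The instance.** Let $m$ be the least power of two with $m\ge\max\{m_0,80\ln Q\}$. Put $T=\lfloor\kappa/(768C_1m)\rfloor$. The hypotheses give $1\le T\le Q$. Set
$$F(x)=\frac{16C_1\epsilon^2}{L}\,\Phi\Big(\frac{Lx}{4C_1\epsilon}\Big).$$
By Lemma 3(a), $F$ has an $L$-Lipschitz gradient and gap at most $F_0$. Its gradient is $4\epsilon\nabla\Phi$ at the rescaled point. It uses $T(\ell+2)m^2\le d-2$ coordinates.

Choose vectors $t_1,\dots,t_N$ of norm $\delta$ and sum zero in two unused coordinates, for example the vertices of a regular polygon. Put $f^i=F+\langle t_i,\cdot\rangle$. Then
$$\|\nabla f^i\|^2=\|\nabla F\|^2+\delta^2,$$
so $L\le L_0+L_1\|\nabla f^i\|$, and Assumptions 1 and 2 hold. Local answers are obtained from answers for $F$ by known transformations. It therefore suffices to work with $\Phi$ at noise level $\bar\sigma=\sigma/(4\epsilon)$.

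**The gradient oracle.** If $\bar\sigma<6B$, return the exact gradient. Otherwise, let $J$ be the largest index with $x\in Z_J$. If there is no such index, or if $x\in H_J$, return the exact gradient.

In the remaining case, the guide-$J$ component has the form (1). Replace it by
$$(0,y)+\frac{\bar\sigma}6\Big(\omega_{n+1}\hat v,\ \ \omega_{n+2}\hat y+\frac{(\omega_1,\dots,\omega_n)}{\sqrt n}\Big).$$
Here the $\omega_l$ are independent signs with mean vector $\frac6{\bar\sigma}(a_3\sqrt n\,u_J,\,a_1,\,a_2)$. Each mean is at most $6B/\bar\sigma\le1$ in absolute value.

This oracle is unbiased. The random part and its mean both have norm at most $\bar\sigma/2$, so Assumption 3 holds.

**Phases.** Put
$$q=1+\Big\lfloor\frac{\bar\sigma^2}{720B^2Nm}\Big\rfloor.$$
For small $c$, the hypothesis gives $K<Tq$. A query or output belongs to *phase $j$* if the number of completed rounds, at the time it is chosen, lies in $[(j-1)q,jq)$. Call it *bad* if its point lies in $H_{\ge j}$. By Lemma 3(b), it suffices to show that a bad point occurs with probability at most $1/4$.

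Consider a point $x$ of phase $j$ that is not bad. Since $Z_{i+1}\subset H_i$, it lies in no $Z_i$ with $i>j$. Lemma 3(d) and (e) give three rules.

- The norm answer is determined by $x$ and $s_{<j}$.
- If $x\notin Z_j$, the law of the gradient answer is determined by $x$ and $s_{<j}$.
- If $x\in Z_j$, that law depends on further secrets only through the guide-$j$ component (1), which is determined by $x$ and $s_{\le j}$. For the noisy oracle, this dependence enters only through the means of the signs.

Define a simulated run that answers every phase-$j$ query by these rules, with $a_1=a_2=a_3=0$ on $Z_j\cap H_j$. We halt the simulation if it would exceed the algorithm's budget. The simulated and real runs can be coupled to agree until the first bad point is chosen. In the simulation, the answers before phase $j$ depend on no secrets other than $s_{<j}$.

**One phase.** Let $\mathcal B_j$ be the event that the simulation has a bad point in phase $j$. The points of this phase depend on at most $q-1$ of its rounds. Let $\Pr_0$ be the law under which the signs drawn for guide $j$ in those rounds are fair. If $q=1$, which includes the exact oracle, then $\Pr_0$ is just the law of the simulation.

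Under $\Pr_0$, given $s_{<j}$, the points of phase $j$ are independent of $s_j,\dots,s_T$. Lemma 3(c) gives
$$\Pr\nolimits_0(\mathcal B_j)\le QTe^{-m/5}.$$

If $q>1$, the likelihood ratio of the simulation with respect to $\Pr_0$ is $\Lambda=\prod_l(1+\mu_l\omega_l)$. It has at most $(q-1)N(n+2)$ factors. Each $\mu_l$ is determined by the secrets and the past, and $|\mu_l|\le6B/\bar\sigma$. Successive conditioning gives
$$\mathbb E_0\Lambda^2\le\exp\Big((q-1)N\cdot2m^2\cdot\frac{36B^2}{\bar\sigma^2}\Big)\le e^{m/10}.$$
If $q=1$, then $\Lambda=1$. In both cases the Cauchy–Schwarz inequality gives $\Pr(\mathcal B_j)\le\sqrt{QT}\,e^{-m/20}$.

Summing over the phases, a bad point occurs with probability at most
$$T\sqrt{QT}\,e^{-m/20}\le Q^2\cdot Q^{-4}\le1/4.\qquad∎$$

### A.6 Proof of Corollary 2

Theorem 2 of [2] asserts that some $\bar x_k$ is $\epsilon$-stationary once
$$K+1\ge10\max\{L_1F_0/\epsilon,\ L_0F_0/\epsilon^2\}.$$
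Theorem 4 of [2] asserts that $\min_k\mathbb E\|\nabla F(\bar x_k)\|\le\epsilon$ once
$$K\ge A\max\Big\{\frac{4A}{\epsilon^4},\frac{144L_1\sigma}{\epsilon^2},\frac{64L_1}\epsilon\Big\},\qquad A=F_0+\frac{3(\sigma^2+\delta^2)}{2(1-\sqrt\rho)^2}+\frac{(5L_0+2L_1\sigma)\sigma^2}N.$$
Here $\sqrt\rho$ bounds the absolute values of the nonleading eigenvalues of the mixing matrix.

Take two agents that start at $0$ and average exactly, so that $\rho=1/4$ is admissible. Set $L_0=\sigma=\epsilon=1$, $\delta=t$ and $L_1=F_0=t^2$. Both thresholds are at most $K=\lceil Ct^4\rceil$, while $\kappa=t^5+t^2$.

For large $t$, our Theorem 2 applies to either algorithm with this $K$ and $Q=t^6$. Its exact gradients satisfy the noise bound $\sigma=1$, and its objective attains its minimum. Adding a constant to the losses ensures the side condition $\epsilon\le F(0)$ of [2]. On the resulting instance, $\mathbb E\|\nabla F(\bar x_k)\|\ge3/2$ for every $k\le K$, which contradicts the respective assertion. ∎
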